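\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fl}{\mathrm{fl}_b}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Learning High Dimensional Linear Gaussians in Floating Point: Sharp Precision Thresholds from Large Invariant Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study identification of an $n$-dimensional linear system with isotropic Gaussian noise from one trajectory that is stored in floating point with $b$ significant bits. With exact data, polynomially many samples suffice for stable systems. With rounded data, \emph{a large invariant subspace can erase a small one from the record}, and we find the precision at which this happens. For matrices of norm at most $M$ and spectral radius at most $\rho$, where $\rho<1<M$, the threshold is $n\log_2\frac{M^2-\rho}{M(1-\rho)}$ bits. Slightly above it, least squares succeeds with polynomially many samples. At any fixed fraction of it, two stationary systems at the largest possible distance $2M$ produce the same record, bit for bit, for exponentially many steps. This holds under any fixed linear pre-processing and any feedback law with subexponential inputs. If the system starts at the origin, designed open-loop inputs lower the threshold to $n\log_2 M$ bits and no further. Without inputs, one explosive eigenvalue rules out consistent estimation at every finite precision.
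\end{abstract}

\section{Introduction}

The finite-sample theory of system identification regards a fully observed system with isotropic noise as the easy case. If the transition matrix has bounded norm and is not explosive, Ordinary Least Squares (OLS) learns it from a number of samples polynomial in the dimension \cite{simchowitz,tsiamis}, and the rates continue to be refined \cite{zhou}. OLS is also consistent for regular explosive systems \cite{faradonbeh,sarkar}. The exponential lower bounds of Tsiamis and Pappas \cite{tsiamis} concern systems in which only a few directions are excited.

Naeem \cite{naeem} proposed a different picture. When a Jordan block is large, the trajectory lies almost entirely in the corresponding invariant subspace, so no realistic algorithm should be able to learn the dynamics elsewhere. The suggested remedy is to pre-process the data or to change the excitation. The evidence for failure is heuristic and numerical. Subsequent work \cite{np1,np2} shows that the states of a stable Jordan block can be exponentially large in the dimension, and reports that OLS fails there too. With exact data, the upper bounds just quoted exclude any superpolynomial lower bound for such systems. We therefore ask how far this picture can be pushed when the data are stored as floating-point numbers, and how much the remedy can gain.

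We prove that the picture is then correct for \emph{every} estimator, up to a sharp threshold on the number of bits. For a stationary system with one large and one small invariant subspace in generic position, the threshold is $\frac12\log_2\lambda_{\max}(P_\infty)$. Here $\lambda_{\max}(P_\infty)$ is the Talagrand constant of the stationary law, which governs the concentration bounds of \cite{naeem}. Fixed linear pre-processing and feedback together save only $o(n)$ bits. Feedback is the delicate case, because a controller might damp the large subspace, or hold a coordinate on a rounding boundary and use it as a comparator. We show that noise hidden by rounding is amplified beyond the reach of the inputs before it can be seen, and that it then hides the noise which follows. Designed inputs do help when the system starts at the origin, and for open-loop inputs we determine by how much.

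Identification from quantized data has a large literature, which addresses consistency, quantizer design and sufficient conditions on the quantization error \cite{wang,tsumura,li,shi}. Data-rate theorems \cite{nair} involve only the unstable eigenvalues, so they impose nothing on a stable system. We know of no earlier dimension-dependent precision threshold for identification, and of no exponential lower bound for stable, fully observed, fully actuated systems with isotropic noise. Our estimates of transient growth are classical \cite{ptak,davies,szehr}, and our analysis of OLS adapts \cite{sarkar}. The lower bounds are the main contribution.

Section \ref{sec:prelim} sets up the model and states the thresholds. Section \ref{sec:growth} bounds transient growth, and Section \ref{sec:ols} proves the upper bounds. Lower bounds follow in Section \ref{sec:stat} for stationary systems and in Section \ref{sec:origin} for systems started at the origin. Section \ref{sec:examples} returns to the matrices simulated in \cite{naeem}, and Section \ref{sec:conclusion} lists what remains open.

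\section{Notation and Preliminaries}
\label{sec:prelim}

\subsubsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho(A)$ for the spectral radius, $\sigma_n$ for the least singular value and $\dagger$ for the pseudo-inverse. A set $\mathcal F\subset\RR$ has Lebesgue measure $|\mathcal F|$ and closed $h$-neighborhood $\mathcal F^h$. The shift $S$ on $\RR^p$ sends $e_j$ to $e_{j+1}$ and $e_p$ to $0$, and $J_p(\lambda)=\lambda I+S$. For stable $A$, put $P_\infty=\sum_{k\ge0}A^k(A^k)^\top$ and
\[
\Lambda(A)=\lambda_{\max}(P_\infty),\qquad G(A)=\max_{k\ge0}\|A^k\|.
\]
Throughout, $M>1$ and $0\le\rho<1$ are fixed, and
\begin{gather*}
\mathcal A_n=\{A\in\RR^{n\times n}:\|A\|\le M,\ \rho(A)\le\rho\},\\
\Gamma=\frac{M^2-\rho}{M(1-\rho)}.
\end{gather*}
Note that $\Gamma\ge M$, with equality only for $\rho=0$. Constants in $\OO(\cdot)$ may depend on $M$, $\rho$ and the fixed parameters $\delta,\lambda$ below.

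\subsubsection{Rounding}
For $b\ge1$, let $\fl$ round to a nearest element of $\{0\}\cup\{\pm j2^e: j,e\in\mathbb Z,\ 2^{b-1}\le j<2^b\}$, with a fixed rule for ties. The exponent is unrestricted, so overflow plays no role. The set $\mathcal T$ of \emph{boundaries} consists of $0$ and the midpoints of consecutive representable numbers. We use two properties.
\begin{itemize}
\item[(F1)] $|\fl(s)-s|\le2^{-b}|s|$.
\item[(F2)] $\fl$ is constant on any interval that avoids $\mathcal T$, and distinct boundaries of the same sign differ by a factor of at least $1+2^{-b}$.
\end{itemize}
The upper bounds use only (F1), and the lower bounds only (F2).

\subsubsection{The learning problem}
The state and the record are
\[
x_{t+1}=Ax_t+u_t+w_t,\qquad y_t=\fl(Cx_t),
\]
where the $w_t\sim\mathcal N(0,I_n)$ are i.i.d.\ and rounding is coordinatewise. A \emph{learner} fixes a pre-processing matrix $C\in\RR^{m\times n}$ in advance and draws an independent random seed. It chooses inputs with $\|u_t\|\le U$ and outputs $\hat A$, an arbitrary measurable function of $y_0,\dots,y_N$ and the seed. Under \emph{feedback}, $u_t$ is a measurable function of $y_0,\dots,y_t$ and the seed. In \emph{open loop}, it depends on the seed alone. We consider three experiments.
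\begin{center}
\begin{tabular}{llll}
 & start & inputs & $\gamma$\\ \hline
(E1) & $x_0\sim\mathcal N(0,P_\infty)$ & feedback & $\log_2\Gamma$\\
(E2) & $x_0=0$ & none & $\log_2\Gamma$\\
(E3) & $x_0=0$ & open loop & $\log_2M$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
In each experiment the critical precision is $\gamma n$ bits, in the following sense.
\begin{enumerate}
\item Let $\epsilon\in(0,1)$ and $b\ge\gamma n+\OO(\log(2n/\epsilon))$. Least squares, with $C=I_n$ and with $N,U$ polynomial in $n/\epsilon$, achieves $\|\hat A-A\|\le\epsilon$ with probability at least $0.9$ for every $A\in\mathcal A_n$. In (E1) no inputs are needed.
\item For every $\delta\in(0,1)$ there are $c,\epsilon>0$ such that the following holds for large $n$. If $b\le(1-\delta)\gamma n$, then every learner with $N,U,m\le2^{cn}$ has $\|\hat A-A\|\ge\epsilon$ with probability at least $1/3$ for some $A\in\mathcal A_n$. One can take $\epsilon=M$ in (E1) and $\epsilon=1/7$ in (E3).
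\end{enumerate}
\end{theorem}

The error $M$ in (E1) is the one attained by ignoring the data and answering $\hat A=0$.

Property (F2) is invariant under rescaling. In the lower bounds we may therefore take the rows $c_1,\dots,c_m$ of $C$ to be unit vectors, each with its own boundary set $\mathcal T_j$.

\subsubsection{Anti-concentration}
The maxima of the standard normal density over the intervals $[j,j+1]$, $j\in\mathbb Z$, sum to less than $2$. Hence, for $\theta\sim\mathcal N(0,1)$,
\begin{equation}\label{eq:unit}
\PP[\theta\in\mathcal F]\le2\sup_{|I|=1}|I\cap\mathcal F|,
\end{equation}
where $I$ ranges over intervals.

\begin{lemma}\label{lem:absorb}
Let $Z$ be Gaussian, with any mean and with standard deviation at least $\ell\ge1$. For $r\ge0$,
\[
\PP[\dist(Z,\mathcal T)\le r]\le2^{b+3}(1+r)\,\ell^{-1}\log_2(8\ell).
\]
\end{lemma}
\begin{proof}
Put $r'=1+r$. We may assume $r'\le\ell$. By conditioning on an independent summand, we may also assume that the standard deviation is $\ell$.

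Let $I$ be an interval of length $\ell$. The boundaries in $I^{r'}\cap[r',\infty)$ are within a factor $1+3\ell/r'\le4\ell$ of each other. Since $\log_2(1+2^{-b})\ge2^{-b}$, there are at most $1+2^b\log_2(4\ell)$ of them. The same holds on the negative side, and the remaining boundaries contribute only points of $[-2r',2r']$. Thus
\[
|I\cap\mathcal T^{r'}|\le8r'+2^{b+2}r'\log_2(4\ell)\le2^{b+2}r'\log_2(8\ell),
\]
and \eqref{eq:unit} applies.
\end{proof}

For $n\ge3$, a coordinate of a uniform unit vector in $\RR^n$ has density at most $\sqrt n/2$. So, given at most three unit vectors $v$, all orthogonal $Q$ outside a set of Haar measure $n^{-1/2}$ satisfy
\begin{equation}\label{eq:generic}
|\ip{c_j}{Qv}|\ge1/K\ \text{ for all }j,v,\qquad K:=3mn.
\end{equation}
We apply this with $v$ a top left singular vector of $(B\oplus0)^k$. For $A=Q(B\oplus0)Q^\top$ and $k\ge1$ it gives
\begin{equation}\label{eq:row}
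\|(A^k)^\top c_j\|\ge\|B^k\|/K\quad\text{for all }j.
\end{equation}

\section{Transient Growth on a Large Invariant Subspace}
\label{sec:growth}

The next lemma is a simple form of known resolvent estimates \cite{davies,szehr}, and its extremal matrix goes back to Pt\'ak and Young \cite{ptak}. We include the proof.

\begin{lemma}\label{lem:growth}
There is an integer $\kappa=\kappa(M,\rho)$ such that, for every $A\in\mathcal A_n$, the maximum defining $G(A)$ is attained at some $k<\kappa n$, and
\[
G(A)^2\le\Lambda(A)\le2\kappa n\,G(A)^2,\qquad \Lambda(A)=\OO(\Gamma^{2n}).
\]
Moreover, with $a=\rho/M$, the matrix
\[
B_p=M(S+aI)(I+aS)^{-1}
\]
belongs to $\mathcal A_p$ and has $G(B_p)\ge\Gamma^{p-1}/(2\kappa p)$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the Blaschke product whose zeros are the $n$ eigenvalues of the contraction $A/M$, so that $\mathcal B(A/M)=0$. Let $\rho<|z|\le1$ and $\zeta=z/M$. The function $\psi(s)=(\mathcal B(\zeta)-\mathcal B(s))/(\zeta-s)$ is bounded by $2/(1-|\zeta|)$ on the unit circle, and $\psi(A/M)=\mathcal B(\zeta)(\zeta I-A/M)^{-1}$. Each factor of $\mathcal B(\zeta)$ has modulus at least $(|\zeta|-a)/(1-a|\zeta|)$. Von Neumann's inequality gives
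\[
\|(zI-A)^{-1}\|\le\frac2{M-1}\Big(\frac{M^2-\rho|z|}{M(|z|-\rho)}\Big)^n.
\]
Parseval's identity on $|z|=1$ yields $\Lambda(A)=\OO(\Gamma^{2n})$. Cauchy's formula on $|z|=(1+\rho)/2$ yields $\|A^{\kappa n}\|\le1/2$ for a large enough $\kappa$. Hence the maximum is attained before $\kappa n$, and $\sum_k\|A^k\|\le2\kappa nG(A)$. The comparison of $G$ and $\Lambda$ follows.

The only eigenvalue of $B_p$ is $\rho$. Also $\|B_p\|\le M$, because
\[
\|x+aSx\|^2-\|Sx+ax\|^2=(1-a^2)(\|x\|^2-\|Sx\|^2)\ge0.
\]
Finally,
\[
\sum_kB_p^k=(I-B_p)^{-1}=\frac{I+aS}{1-\rho}\sum_{j<p}\Gamma^jS^j,
\]
and the corner entry of this matrix is at least $\Gamma^{p-1}$.
\end{proof}

\begin{remark}\label{rem:jordan}
Let $0<\lambda<1$. The resolvent of $J_p(\lambda)$ has norm at most $p(1-\lambda)^{-p}$ on the unit circle, and its corner entry at $z=1$ is $(1-\lambda)^{-p}$. Hence $\log_2G(J_p(\lambda))=p\log_2\frac1{1-\lambda}+\OO(\log 2p)$.
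\end{remark}

\section{Least Squares from a Rounded Trajectory}
\label{sec:ols}

In this section $C=I_n$.

\subsection{Isotropic noise alone}
Let $\XX_-=[x_0,\dots,x_{N-1}]$, $\XX_+=[x_1,\dots,x_N]$ and $E=[w_0,\dots,w_{N-1}]$. Write $\YY_\pm=\XX_\pm+F_\pm$ for the rounded matrices. When $\YY_-$ has rank $n$, the estimate $\hat A=\YY_+\YY_-^\dagger$ satisfies
\begin{equation}\label{eq:err}
\hat A-A=(E+F_+-AF_-)\YY_-^\dagger.
\end{equation}

\begin{theorem}\label{thm:ols}
There is an absolute constant $c_0$ with the following property. Let $A\in\mathcal A_n$, $\Lambda=\Lambda(A)$ and $u_t=0$, and let $x_0$ be zero or stationary. If $N\ge c_0(n\ln(N\Lambda)+M^2)$, then with probability at least $0.9$,
\[
\|\hat A-A\|\le c_0\Big(\sqrt{\frac{n\ln(N\Lambda)}N}+M2^{-b}\sqrt{n\Lambda}\Big).
\]
\end{theorem}
\begin{proof}
Put $V_t=I+\sum_{s<t}x_sx_s^\top$. By \cite[Theorem 1]{abbasi}, for a fixed unit vector $v$, with probability at least $1-\delta'$ and for all $t$,
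\[
\Big\|V_t^{-1/2}\sum_{s<t}x_s\ip{w_s}v\Big\|^2\le\ln\det V_t+2\ln(1/\delta').
\]
Apply this on a $\frac12$-net of size $5^n$. Together with Markov's inequality and the Gaussian singular value bounds \cite{davidson}, it shows that the following hold with probability at least $0.9$:
\begin{itemize}
\item $\sum_{t\le N}\|x_t\|^2\le81Nn\Lambda$;
\item $\|V_t^{-1/2}\sum_{s<t}x_sw_s^\top\|^2\le H$ for $t\le N$, where $H$ is an absolute multiple of $n\ln(N\Lambda)$;
\item $\|E\|\le2\sqrt N$ and $\sum_{s<N-1}w_sw_s^\top\succeq(N/2)I$.
\end{itemize}
For a unit vector $v$ put $q=v^\top AV_{N-1}A^\top v$. Expanding $x_{s+1}=Ax_s+w_s$ as in \cite{sarkar},
\begin{align*}
\sum_{s<N-1}\ip v{x_{s+1}}^2&\ge q-M^2-2\sqrt{Hq}+N/2\\
&\ge N/2-H-M^2\ge N/4.
\end{align*}
So $\sigma_n(\XX_-)\ge\sqrt N/2$ and $\|E\XX_-^\dagger\|\le\sqrt{8H/N}$.

Put $\zeta=9\cdot2^{-b}\sqrt{n\Lambda}$. By (F1), $\|F_\pm\|\le\zeta\sqrt N$. Suppose first that $\zeta\le1/4$, so that $\sigma_n(\YY_-)\ge\sqrt N/4$. For matrices of equal rank, Wedin's bound \cite{wedin} gives $\|\YY_-^\dagger-\XX_-^\dagger\|\le2\|\XX_-^\dagger\|\|\YY_-^\dagger\|\|F_-\|$. Then \eqref{eq:err} yields
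\[
\|\hat A-A\|\le\sqrt{8H/N}+32\zeta+4(1+M)\zeta.
\]
To cover $\zeta>1/4$ as well, we adopt the convention that $\hat A$ is replaced by a nearest matrix of norm at most $M$. This at most doubles the error, and bounds it by $2M\le8M\zeta$ in the remaining case.
\end{proof}

With Lemma \ref{lem:growth}, this proves Theorem \ref{thm:main}(1) for (E1) and (E2). There $\zeta\le1/4$, so the final projection is not needed.

\subsection{Strong inputs applied from the origin}
From the origin, the learner can finish before the transient has fully grown.

\begin{proof}[Proof of Theorem \ref{thm:main}(1) for (E3)]
Take $N=n+1$ and i.i.d.\ inputs $u_t\sim\mathcal N(0,(s^2-1)I)$. Replacing inputs of norm above $U=10ns$ by zero changes the experiment with probability at most $0.02$, so we ignore this truncation. Now let $\XX_-=[x_1,\dots,x_n]$, $\XX_+=[x_2,\dots,x_{n+1}]$, $E=[w_1,\dots,w_n]$ and
\[
\hat A=(\YY_+-[u_1,\dots,u_n])\YY_-^{\dagger}.
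\]
Identity \eqref{eq:err} still holds.

The density of $\XX_-$ is proportional to $\exp(-\sum_{t<n}\|x_{t+1}-Ax_t\|^2/2s^2)$. Given the other columns, each column is therefore Gaussian with covariance at least $s^2I/(1+M^2)$. With probability at least $0.98$, every column is at distance at least $s/(50n\sqrt{1+M^2})$ from the span of the others. The reciprocals of these distances are the row norms of $\XX_-^{-1}$, so $\|\XX_-^{-1}\|=\OO(n^{3/2}/s)$.

By Markov's inequality for Frobenius norms, with probability at least $0.98$ we have $\|E\|=\OO(n)$ and $\|F_\pm\|=\OO(2^{-b}s\sqrt nM^n)$. Once $n^2M^n2^{-b}$ is small, $\|\YY_-^{-1}\|\le2\|\XX_-^{-1}\|$ and
\[
\|\hat A-A\|=\OO\big(n^{5/2}/s+n^2M^n2^{-b}\big).
\]
Take $s$ to be a large multiple of $n^{5/2}/\epsilon$.
\end{proof}

\section{Stationary Systems: a Lower Bound for Every Excitation}
\label{sec:stat}

\subsection{A large and a small invariant subspace}
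Let $B$ be a stable matrix of size $n-2$ with $\|B\|\le M$. For $Q$ orthogonal and $|\alpha|\le M$, put
\[
A_\alpha=Q\left(B\oplus\begin{bmatrix}0&\alpha\\0&0\end{bmatrix}\right)Q^\top.
\]
The inputs and the estimator may depend on $B$ and $Q$, so that only the number $\alpha$ is unknown.

\begin{theorem}\label{thm:stat}
Let $G=G(B)=\|B^L\|$ and suppose that $\Delta:=\log_2G-b>0$. Let $Q$ lie outside a set of Haar measure at most $n^{-1/2}$, determined by $B$, $b$ and $C$. For any input law in (E1), the systems $A_\alpha$, $|\alpha|\le M$, can be coupled so that their records $y_0,\dots,y_N$ are all identical, except with probability at most
\[
50Mm^2n(1+U)(N+1)\,\varepsilon.
\]
Here $\varepsilon=2^{-\Delta}\log_2(8G)$ in open loop, and under feedback
\[
\varepsilon=L\,2^{-\eta},\qquad\eta=\frac{\Delta^2}{100L\log_2M}.
\]
\end{theorem}

The coupling uses one seed and one noise sequence $(w_t)_{t\in\mathbb Z}$. With $u_t=0$ for $t<0$, the stationary start is realized by
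\[
x_t^\alpha=\sum_{k\ge0}A_\alpha^k(w_{t-1-k}+u_{t-1-k}).
\]
We have $A_\alpha^k=A_0^k$ for every $k\ne1$. So, if the inputs agree before time $t$, then
\begin{equation}\label{eq:diff}
\|x_t^\alpha-x_t^0\|\le R_t:=M\big(U+|\ip{Qe_n}{w_{t-2}}|\big),
\end{equation}
and $\EE R_t\le M(1+U)$. By induction on $t$, all records coincide whenever
\begin{equation}\label{eq:safe}
\dist(\ip{c_j}{x_t^0},\mathcal T_j)>R_t\quad\text{for all }j\text{ and }0\le t\le N.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:stat} in open loop]
Require \eqref{eq:row} for $k=L$. We may assume $G\ge K$, since otherwise the bound exceeds $1$. Condition on the seed and on the last two coordinates of every $Q^\top w_t$. Then $R_t$ is fixed, and $\ip{c_j}{x_t^0}$ is Gaussian with standard deviation at least $G/K$. By Lemma \ref{lem:absorb}, each of the $m(N+1)$ conditions in \eqref{eq:safe} fails with probability at most $2^{b+3}\cdot2M(1+U)K\log_2(8G)/G$. Sum these bounds.
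\end{proof}

\subsection{Feedback reacts too late}
Under feedback the state is not Gaussian. Write $A=A_0$, $x_t=x_t^0$ and $g(k)=\max_{0\le l\le k}\|A^l\|$. Fix an integer $i\ge1$ and a number $r\ge g(i)$. Let $\mathcal G_t$ be the event that
\[
\dist(\ip{c_j}{x_s},\mathcal T_j)>r\quad\text{for all }j\text{ and }0\le s\le t,
\]
with $\mathcal G_{-1}$ the sure event. On this event, a unit change in the noise stays invisible for $i$ steps.

\begin{lemma}\label{lem:slide}
Let $k>i$ and let $c$ be a row of $C$. Put $\ell=\|(A^k)^\top c\|$ and $h=2Uk\,g(k-i)$, and assume $\ell>0$. For every $t\ge0$ and closed $\mathcal F\subset\RR$,
\[
\PP\big[\mathcal G_{t-1},\ \ip c{x_t}\in\mathcal F\big]\le\frac2\ell\sup_{|I|=\ell}|I\cap\mathcal F^h|.
\]
\end{lemma}
\begin{proof}
Let $v=(A^k)^\top c/\ell$ and $\theta=\ip v{w_{t-1-k}}$. Condition on the seed and on all the noise except $\theta$, which remains standard normal. States and inputs are now functions of $\theta$.

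Take $|\theta-\theta'|\le1$ such that $\mathcal G_{t-1}$ holds at both values. We claim that $u_s(\theta)=u_s(\theta')$ for $s\le t-k+i$. This is clear for $s<0$. If the inputs agree before time $s$, then $x_s(\theta)-x_s(\theta')$ is zero for $s<t-k$ and equals $(\theta-\theta')A^{s-t+k}v$ otherwise. Its norm is at most $g(i)\le r$. Since $s\le t-1$, the records at time $s$ agree. The claim follows by induction.

Fewer than $k$ later inputs affect $x_t$, each through a power $A^l$ with $l<k-i$. Hence
\[
\big|\ip c{x_t(\theta)}-\ip c{x_t(\theta')}-\ell(\theta-\theta')\big|\le h.
\]
In each unit interval fix one $\theta'$ at which $\mathcal G_{t-1}$ holds, if there is one. Any $\theta$ in that interval which realizes the event of the lemma satisfies $\ip c{x_t(\theta')}+\ell(\theta-\theta')\in\mathcal F^h$. Now apply \eqref{eq:unit}.
\end{proof}

We use the lemma at two lags. A long lag keeps each coordinate large, where boundaries are sparse. A short lag keeps it away from those sparse boundaries.

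\begin{proof}[Proof of Theorem \ref{thm:stat} under feedback]
Put $\mu=\log_2M$ and $\nu=\Delta/5$. Since $L\mu\ge\Delta$, we have $\eta\le\nu/20$. We may thus assume $\nu\ge\max\{2,\mu\}$, since otherwise the bound exceeds $1$. Set
\[
i=\lfloor\nu/\mu\rfloor,\qquad r=2^\nu\ge g(i),\qquad W=2^{b+4\nu}.
\]

\emph{Choice of lags.} The function $f=\log_2g$ is nondecreasing with increments at most $\mu$, and it satisfies $f(0)=0$ and $f(L)=b+5\nu$. The intervals $[f((q-1)i),f(qi)]$, $1\le q\le\lceil L/i\rceil$, cover $[0,b+5\nu]$. Each has length at most $\nu$, and there are at most $4L\mu/\nu$ of them.

Let $a\in\{b+4\nu,\nu\}$. One of these intervals meets $[a,a+\nu]$ in length at least $\nu^2/(4L\mu)=\eta$. For that $q$, let $k$ be the least index with $\|A^k\|=g(qi)$. Then $k\le\min\{qi,L\}$ and $\|A^k\|=g(k)$, and
\begin{equation}\label{eq:lag}
a+\eta\le f(k)\le a+2\nu,\qquad f(k-i)\le f(k)-\eta.
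\end{equation}
Here $k>i$ because $f(i)\le\nu\le a$. Call this lag $k_1$ for $a=b+4\nu$ and $k_2$ for $a=\nu$.

Require \eqref{eq:row} for $k_1$ and $k_2$ as well. Fix a row $c_j$, and let $\ell_1,h_1,\ell_2,h_2$ be the quantities of Lemma \ref{lem:slide} for the two lags. By \eqref{eq:lag}, $\ell_2\le2^{3\nu}$ and
\begin{equation}\label{eq:ratio}
\max\Big\{\frac{W+h_1}{\ell_1},\frac{r+h_2}{\ell_2}\Big\}\le K(1+2UL)2^{-\eta}.
\end{equation}

\emph{Avoiding the boundaries.} As $r\le W/2$, the set $\mathcal T_j^r$ is covered by
\[
\mathcal F_1=[-W,W],\qquad\mathcal F_2=\{\tau\in\mathcal T_j:|\tau|\ge W/2\}^r.
\]
Lemma \ref{lem:slide} with lag $k_1$ gives
\[
\PP[\mathcal G_{t-1},\ \ip{c_j}{x_t}\in\mathcal F_1]\le4(W+h_1)/\ell_1.
\]
By (F2), the boundaries defining $\mathcal F_2$ are at least $2^{-b-1}W=2^{4\nu-1}\ge2\ell_2$ apart. If $r+h_2\le\ell_2/4$, an interval of length $\ell_2$ meets the $(r+h_2)$-neighborhood of at most one of them. Lemma \ref{lem:slide} with lag $k_2$ then gives
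\[
\PP[\mathcal G_{t-1},\ \ip{c_j}{x_t}\in\mathcal F_2]\le4(r+h_2)/\ell_2.
\]
This bound is trivially true if $r+h_2>\ell_2/4$.

Sum over $j$ and over the first time at which $\mathcal G_t$ fails. By \eqref{eq:ratio},
\[
1-\PP[\mathcal G_N]\le48m^2nL(1+U)(N+1)2^{-\eta}.
\]
By Markov's inequality, $\max_{t\le N}R_t>r$ has probability at most $M(1+U)(N+1)2^{-\eta}$. Outside these two events \eqref{eq:safe} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2) for (E1)]
Take $B=B_{n-2}$, so that every $A_\alpha$ is in $\mathcal A_n$. Lemma \ref{lem:growth} gives $L\le\kappa n$ and $\Delta\ge\delta\gamma n-\OO(\log n)$. Hence $\eta$ is at least a constant times $n$. For small $c$, the records coincide with probability at least $2/3$. In that case $\hat A$ is at distance at least $M$ from $A_M$ or from $A_{-M}$.
\end{proof}

\begin{remark}
The threshold is sharp for each large block separately. Let $B\in\mathcal A_{n-2}$ and let $N,U,m$ be polynomial in $n$. By Lemma \ref{lem:growth} and Theorems \ref{thm:ols} and \ref{thm:stat}, the precision needed to learn $\alpha$ in generic position is $\frac12\log_2\Lambda(B)$. This is accurate to $\OO(\log n)$ bits in open loop and to $\OO(\sqrt{n\log n})$ bits under feedback. By Remark \ref{rem:jordan}, a Jordan block with eigenvalue $\lambda\in(0,1)$ costs $\log_2\frac1{1-\lambda}$ bits per dimension.
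\end{remark}

\begin{remark}
The same bound applies to estimating steady-state rewards, the other problem studied in \cite{naeem}. The $1$-Lipschitz reward $|\ip{Qe_{n-1}}x|$ has stationary mean $\sqrt{2(1+\alpha^2)/\pi}$, which depends on $\alpha$ although the record does not.
\end{remark}

\section{Systems Started at the Origin}
\label{sec:origin}

\subsection{Only the transient is informative}
From the origin the first states are recorded accurately, so we hide a vector instead of a number. Let $n=p+d+1$, let $B$ have size $p$, and for $\phi\in\RR^p$ and $v\in\RR^d$ put
\[
A_{\phi,v}=Q\begin{bmatrix}B&0&0\\0&0&0\\\phi^\top&v^\top&0\end{bmatrix}Q^\top.
\]
Then $\rho(A_{\phi,v})=\rho(B)$ and $\|A_{\phi,v}\|\le\max\{\|B\|,\|v\|\}+\|\phi\|$.

Write $Q^\top x_t=(\xi_t,z_t,\chi_t)$. Inputs in this section are open loop, so $\xi_t$ and $z_t$ do not depend on $(\phi,v)$. Let $x_t^0,y_t^0$ be the state and record for $(\phi,v)=(0,0)$, with the same noise and seed. Then
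\[
R_t:=\|x_t-x_t^0\|=|\ip\phi{\xi_{t-1}}+\ip v{z_{t-1}}|.
\]
Draw $v\sim\mathcal N(0,I_d/(4d))$ and $\phi_j\sim\mathcal N(0,\pi_j^2)$ independently. Note that $\PP[\|v\|>1]\le e^{-d/2}$. For a time $t_0$ define
\begin{align*}
\mathcal Q(\phi',v')={}&4d\|v'\|^2+\sum_j(\phi'_j/\pi_j)^2\\
&+\sum_{t<t_0}\big(\ip{\phi'}{\xi_t}+\ip{v'}{z_t}\big)^2.
\end{align*}
We also allow $\phi=0$, in which case $\phi'$ is omitted.

\begin{lemma}\label{lem:bayes}
Suppose that, for $t>t_0$ and given the seed, each $\ip{c_j}{x_t^0}$ has standard deviation at least $\ell_t\ge2^b$. Let $\mathcal E$ be the event that $\min_{\phi'}\mathcal Q(\phi',v')\le H\|v'\|^2$ for all $v'$ in some subspace of dimension $k$. Then every learner satisfies
\begin{align}
\PP\big[\|\hat A&-A_{\phi,v}\|\le\tfrac12\sqrt{k/H}\big]\le e^{-k/4}+1-\PP[\mathcal E]\nonumber\\
&+\sum_{t_0<t\le N}\big(\EE R_t+16m\log_2(8\ell_t)\big)\sqrt{2^b/\ell_t}.\label{eq:sum}
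\end{align}
The value $N=\infty$ is allowed.
\end{lemma}
\begin{proof}
Put $r=\sqrt{\ell_t/2^b}\ge1$. If $y_t\ne y_t^0$, then either $R_t>r$ or some $\ip{c_j}{x_t^0}$ is within $r$ of $\mathcal T_j$. By Markov's inequality and Lemma \ref{lem:absorb}, the sum in \eqref{eq:sum} bounds the probability that this happens after $t_0$. So we may replace $y_t$ by $y_t^0$ for $t>t_0$.

The estimate is then a function of the seed, all $\xi_t$ and $z_t$, the $\chi_t$ with $t\le t_0$, and the $x_t^0$ with $t>t_0$. These data depend on $(\phi,v)$ only through observations of $\ip\phi{\xi_t}+\ip v{z_t}$, $t<t_0$, in standard Gaussian noise independent of the other data. Hence the posterior is Gaussian with precision form $\mathcal Q$, and its $v$-marginal has precision form $\min_{\phi'}\mathcal Q$.

On $\mathcal E$, the posterior covariance of $v$ has $k$ eigenvalues of size at least $1/H$. By Anderson's inequality \cite{anderson}, the posterior mass of any ball of radius $\frac12\sqrt{k/H}$ is at most the probability that a chi-square variable with $k$ degrees of freedom is at most $k/4$. This is at most $e^{-k/4}$. Finally, $v^\top$ is a block of $Q^\top A_{\phi,v}Q$, so an estimate of the matrix yields an estimate of $v$ with no larger error.
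\end{proof}

\subsection{Isotropic noise alone}
Take $\phi=0$ and $u_t=0$, so that $\EE R_t\le1$. The vectors $z_1,z_2,\dots$ are i.i.d.\ standard Gaussian. With probability at least $1-e^{-d/2}$ we have $\|[z_1,\dots,z_{t_0}]\|\le\sqrt{t_0}+2\sqrt d$ \cite{davidson}, and then $\mathcal E$ holds with $k=d$ and $H=12(d+t_0)$. Consequently, if $d$ is large and the sum in \eqref{eq:sum} is at most $1/4$,
\begin{equation}\label{eq:passive}
\PP\Big[\|v\|\le1,\ \|\hat A-A_{0,v}\|\ge\frac17\sqrt{\frac d{d+t_0}}\Big]\ge\frac12.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(2) for (E2)]
Take $d=\lfloor\delta n/2\rfloor$, $B=B_p$ and $t_0=\kappa n$. Choose $Q$ to satisfy \eqref{eq:row} at a $k<t_0$ that attains $G(B_p)$. Then $\ell_t=G(B_p)/K$ is admissible, and $2^b/\ell_t=\OO(mn^22^{-\delta\gamma n/2})$. For small $c$ the sum in \eqref{eq:sum} tends to zero, and \eqref{eq:passive} gives the claim.
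\end{proof}

\begin{theorem}\label{thm:explosive}
Fix $\lambda>1$, and let $x_0=0$, $u_t=0$ and $C=I_n$. There is $c>0$ such that the following holds for large $n$ and every $b$. Any estimator, even one given the infinite record, has error at least $c\sqrt{n/(n+b)}$ with probability at least $1/2$ on some matrix of norm $\lambda$ whose eigenvalues are $\lambda,0,\dots,0$. Moreover, no sequence of estimators is consistent on these matrices.
\end{theorem}
\begin{proof}
Take $p=1$, $B=\lambda$ and $d=n-2$, and let $Q$ satisfy \eqref{eq:generic} for $e_1$. Then $\ell_t=\lambda^{t-1}/K$ is admissible. Since $\log_2(8\ell)=\OO(\ell^{1/4})$, the sum in \eqref{eq:sum} with $N=\infty$ is $\OO(n2^{b/2}K^{1/4}\lambda^{-t_0/4})$. For some $t_0=\OO(b+\log n)$ it is at most $1/4$, and also $\ell_t\ge2^b$ for $t>t_0$. So \eqref{eq:passive} applies. That bound holds for one fixed prior and every $N$, and dominated convergence then excludes consistency.
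\end{proof}

Thus a small error $\epsilon$ requires at least a constant times $n/\epsilon^2$ bits per coordinate, however long the trajectory is.

\subsection{Designed inputs}
The previous construction fails against strong inputs, which reveal $v$ in about $d$ steps. We now use a small unknown coupling $\phi$ to the large subspace. Its effect imitates that of $v$ during the transient and is lost to rounding afterwards.

\begin{proof}[Proof of Theorem \ref{thm:main}(2) for (E3)]
Set
\begin{gather*}
\beta=M^{1-\delta/2},\quad k=\lfloor\delta n/14\rfloor,\quad d=2k,\quad t_0=p-k,\\
B=\beta S,\qquad\omega=\beta^{k/n},\qquad\pi_j=n^{-1}(\omega/\beta)^j.
\end{gather*}
For large $n$, $\omega$ stays in a compact subinterval of $(1,\beta)$. The matrix $A_{\phi,v}$ is nilpotent, and $\EE\|\phi\|^2=\OO(n^{-2})$. So $A_{\phi,v}\in\mathcal A_n$ with probability tending to one.

Put $f_t=Q^\top(u_t+w_t)$ for $t\ge0$, taking $u_t=0$ after the experiment ends, and $f_t=0$ for $t<0$. The coordinates of $\xi_t$ are
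\begin{equation}\label{eq:xi}
\xi_t(j)=\sum_{l=1}^j\beta^{j-l}f_{t-j+l-1}(l).
\end{equation}

\emph{Step 1: the record after $t_0$.} Choose $Q$ to satisfy \eqref{eq:row} for the power $t_0$. Then $\ell_t=\beta^{t_0}/K$ is admissible. Since $2^b\le\beta^{(1-\delta/2)n}\le\beta^{n-7k}$ and $t_0=n-3k-1$, we have $2^b/\ell_t\le K\beta^{1-4k}$. By \eqref{eq:xi} and $\omega^n=\beta^k$, we have $\EE R_t=\OO((1+U)\beta^k)$. For small $c$ the sum in \eqref{eq:sum} tends to zero.

\emph{Step 2: Toeplitz structure.} Let $V=U+n$. With probability tending to one, $|f_t(l)|\le V$ for all $l$ and all $t\le2n$. Call this event $\mathcal V$. Define
\[
a_s=\sum_{l=1}^p\beta^{-l}f_{s+l-1}(l)\quad(s\le t_0),
\]
and $a_s=0$ for $s>t_0$. Note that $a_s=0$ for $s\le-p$. On $\mathcal V$, for all $s$, all $t\le t_0$ and $1\le j\le p$,
\begin{equation}\label{eq:toep}
a_s=\OO(V\min\{1,\beta^s\}),\quad\ \xi_t(j)=\beta^ja_{t-j}+\OO(V).
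\end{equation}

\emph{Step 3: inverting the symbol.} Let $a(\theta)=\sum_sa_s\omega^{-s}e^{\mathrm is\theta}$ and $\tau=V^{-3}$. Given the seed, the $a_s$ are independent Gaussians, since they involve disjoint noise coordinates. Both $a_0$ and $a_1$ have standard deviation at least $1/\beta$. Using $a_0$ for the real part and $a_1$ for the imaginary part,
\begin{align*}
\PP[|a(\theta)|\le2\tau]&=\OO\big(\tau\min\{1,\tau/|\sin\theta|\}\big)\\
&=\OO\big(\tau^{3/2}|\sin\theta|^{-1/2}\big).
\end{align*}
So $\{\theta\in[0,2\pi]:|a(\theta)|\le2\tau\}$ has expected measure $\OO(\tau^{3/2})$.

On $\mathcal V$ the function $a$ is $\OO(V)$-Lipschitz, by \eqref{eq:toep}. If also $\min|a|<\tau$, this set has measure at least a constant times $\tau/V$. By Markov's inequality, that happens with probability $\OO(V\sqrt\tau)=\OO(n^{-1/2})$.

From now on assume $\mathcal V$ and $\min|a|\ge\tau$. Write the Fourier series of $1/a$ as $\sum_jh_j\omega^{-j}e^{\mathrm ij\theta}$. Then
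\begin{equation}\label{eq:inverse}
|h_j|\le V^3\omega^j,\qquad\sum_{j\in\mathbb Z}h_{j-s}a_{t-j}=\mathbf 1_{\{t=s\}}.
\end{equation}

\emph{Step 4: imitating $v$.} Define $\phi^{(s)}\in\RR^p$ by $\phi^{(s)}_j=\beta^{-j}h_{j-s}$. Then $|\phi^{(s)}_j|/\pi_j\le nV^3\omega^{-s}$. We claim that, for $t\le t_0$,
\begin{equation}\label{eq:dual}
\ip{\phi^{(s)}}{\xi_t}=\mathbf 1_{\{t=s\}}+\OO(V^4\omega^{-s}).
\end{equation}
The error comes from the remainder in \eqref{eq:toep} and from the terms $j\le0$ and $j>p$ in \eqref{eq:inverse}. These contribute $\OO(V^4\omega^{-s})$ times
\[
\sum_{j\ge1}(\omega/\beta)^j,\qquad\sum_{j\le0}\omega^j,\qquad\sum_{j>p}\omega^j\beta^{t-j},
\]
respectively. All three sums are $\OO(1)$, the last because $\omega^p\beta^{t-p}\le\omega^n\beta^{-k}=1$. This proves \eqref{eq:dual}.

The vectors orthogonal to $z_1,\dots,z_k$ form a subspace of $\RR^d$ of dimension at least $k$. For a unit vector $v'$ in it, put
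\[
\phi'=-\sum_{k<s<t_0}\ip{v'}{z_s}\,\phi^{(s)}.
\]
We have $\|z_s\|\le\sqrt nV$ and $n\le V$. Hence each $\phi'_j/\pi_j$ is $\OO(V^7\omega^{-k})$. By \eqref{eq:dual}, so is $\ip{\phi'}{\xi_t}+\ip{v'}{z_t}$ for each $t<t_0$. As $\omega^k=\beta^{k^2/n}$ is exponential in $n$, for small $c$ we get
\[
\mathcal Q(\phi',v')\le4d+\OO(V^{15}\omega^{-2k})\le5d=10k.
\]
So $\mathcal E$ holds with $H=10k$, with probability tending to one. By Lemma \ref{lem:bayes}, with probability tending to one, $A_{\phi,v}\in\mathcal A_n$ and the error exceeds $1/(2\sqrt{10})>1/7$. Averaging over the prior gives the required matrix.
\end{proof}

\section{The Simulated Examples Revisited}
\label{sec:examples}

Consider first a Jordan block with eigenvalue $0.9$, as in Fig.~1 of \cite{naeem}. Take $B=J_{48}(0.9)$, $n=m=50$, $M=1.9$, no inputs, and double precision, $b=53$. The binomial theorem gives $G\le10^{47}$. Since $47$ is the mode of the binomial law with parameters $470$ and $0.1$,
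\[
G\ge\binom{470}{47}0.9^{423}\ge10^{47}/471.
\]
The open-loop bound of Theorem \ref{thm:stat} is then below $9\cdot10^{-20}(N+1)$. So, for most $Q$, the stationary systems $A_{1.9}$ and $A_{-1.9}$ produce identical records for $10^{17}$ steps with probability at least $0.99$. With exact data, the two coordinates of the small block would reveal the sign of $\alpha$ within a few steps.

The OLS experiment of \cite{naeem} uses $J_{47}(1.5)\oplus J_3(\lambda_2)$ with $\lambda_2=-0.5$. Rotate this matrix so that the explosive eigenvector has no zero coordinate, and start at the origin. Every coordinate of the large component then has standard deviation at least a constant times $1.5^t$. The small component has bounded expected norm, uniformly for $\lambda_2$ near $-0.5$. As in Lemma \ref{lem:bayes}, there is a $t_0$ after which the record equals that of the large component alone, with probability at least $0.9$.

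Now choose $\lambda_2'\ne-0.5$ so close to $-0.5$ that the laws of the small component up to time $t_0$ are within $0.1$ in total variation. The laws of the two infinite records are then within $0.3$. So at no finite precision is any estimator consistent for both systems, although both are regular.

\begin{remark}
The rotation matters. In Jordan coordinates the small block has its own exponents and is stored accurately. A failure observed in those coordinates may instead come from the large block or from the numerical solver, and our theorems do not address it.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

A large invariant subspace prevents learning once its transient growth exceeds the precision of the record. For stable systems this happens at $n\log_2\Gamma$ bits. In stationarity, fixed linear pre-processing and subexponential inputs do not change the leading constant. From the origin, open-loop inputs reduce it to exactly $\log_2M$.

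We have not settled feedback from the origin. There $n\log_2M+\OO(\log n)$ bits suffice for any fixed accuracy, but we have no lower bound, because the controller sees the first states accurately. Our results also do not cover sensors that adapt $C$ to the data or subtract a prediction before rounding. Finding the internal precision that such sensors need is a natural next question.

\end{document}
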